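\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\RMAX}{\textsc{Rmax}}
\newcommand{\URMAX}{\textsc{URmax}}
\newcommand{\WIN}{\textsc{Window}}

\title{Learning in MDPs with Unawareness: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov decision process with unawareness, the decision maker must discover some of her actions by playing a special \emph{explore} action. Halpern, Rong, and Saxena showed that whether she can learn to play near-optimally depends on whether the discovery probabilities have a divergent sum, and that the rate of divergence governs the time she needs. Their argument builds on the analysis of \RMAX. We give a short, self-contained proof using a different learner, which takes no parameters, builds no model, and treats \emph{explore} like any other action. Its analysis consists of one double-counting argument and one induction, supported by Hoeffding's inequality. We also show that the printed time bound needs two corrections, whichever learner is used.
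\end{abstract}

\section{INTRODUCTION}

A decision maker (DM) learning to act in a Markov decision process (MDP) is usually handed the list of her actions. Often, though, finding the actions is part of the task. A robot may have to come upon a gait before it can evaluate it, and it cannot tell whether a better gait remains to be found. Halpern, Rong, and Saxena \cite{HRS10} (HRS from here on) introduced \emph{MDPs with unawareness} (MDPUs) to describe such problems. In an MDPU the DM can play an \emph{explore} action. If $j$ actions are still hidden at her current state, her $i$th attempt to find one succeeds with probability $D(j,i)$.

When can she learn to do almost as well as someone who knows the whole MDP? The main result of HRS answers this in terms of
\[
\Psi(t)=\sum_{i=1}^t D(1,i).
\]
If $\Psi$ is bounded then, apart from degenerate cases, she cannot. If $\Psi$ is unbounded, she can, without knowing the number of states, the number of actions, the largest reward, or the mixing time. The time she needs is polynomial in these quantities, in the inverse of the accuracy, and in the time that $\Psi$ takes to reach a logarithmic threshold.

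The hard half is the positive one. HRS obtain it from an algorithm, \URMAX, that extends the \RMAX\ algorithm of Brafman and Tennenholtz \cite{BT02}. That route requires estimating transition probabilities, showing that nearby models have nearby values, and showing that an optimal policy for the estimated model either explores or exploits. It then requires guessing four unknown parameters and inserting periods of exploitation to pay for each new guess. HRS outline these steps and defer the details to a full version. (The results also appear in Rong's thesis \cite{Rong16}; our comparison is with the outline in \cite{HRS10}.)

Our proof runs as follows. The DM predicts the return of each action by averaging a fixed number of its most recent outcomes, and plays the action with the highest prediction. Each outcome has total weight at most 1 in the predictions on which she later acts. Hence, on every run, she earns what she predicts, up to a start-up cost. Moreover, her predictions are high. At each state, either she is aware of the optimal action, and its prediction is high, or she has not yet explored much there, and the prediction for \emph{explore} is still high from its initialization. These observations are Lemmas~\ref{lem:earn} and~\ref{lem:high}, and the theorem follows by summing.

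We should say exactly how our statement relates to that of HRS. We prove their guarantee, under their hypotheses, for a new learner; we make no claim about \URMAX\ itself. The new learner does not even need $D$, the accuracy, or the confidence level as inputs, and the guarantee holds for the reward actually received as well as for its expectation. Our time bound differs from the one printed in \cite[Theorem 5.3]{HRS10} in two places. It depends on the largest reward, as do \cite[Theorem 5.2]{HRS10} and the later restatement in \cite{RHS16}. Also, the threshold for $\Psi$ counts state-action pairs rather than states. Examples~\ref{ex:reward} and~\ref{ex:pairs} show that no learner can avoid either change. The second change does not affect the conditions for polynomial or exponential time.

Most of our ingredients come from work on ordinary MDPs. Averaging a fixed number of recent outcomes is the idea behind the delayed Q-learning of Strehl et al.~\cite{SLWLL06}. Even-Dar and Mansour \cite{EM01} and Szita and L\H{o}rincz \cite{SL08} drive exploration by inflated initial values. Kearns and Singh \cite{KS02} handle an unknown mixing time by increasing a guess, and Dong, Van Roy, and Zhou \cite{DVZ22} analyze Q-learning with a growing effective horizon. The closest analysis, and the basis of the shortest alternative proof that we know how to assemble, is that of Jin et al.~\cite{JABJ18}; see also the stage-based version of Zhang, Zhou, and Ji \cite{ZZJ20}. From them we take the induction on the horizon and the idea of adding up the weights given to each sample. Their weights add up to as much as $1+1/H$ for horizon $H$, which leads to a recursion for the error, followed by separate bounds on the accumulated exploration bonuses and on a further martingale. Discovery of actions would then have to be added. What we contribute is the observation that a sliding window makes the sum telescope, so that those steps disappear, and that the same window takes care of discovery.

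Section~\ref{sec:pre} fixes notation for MDPs, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:lb} proves the negative half of the characterization. Section~\ref{sec:learn} contains the learner and its analysis, which can be read without Section~\ref{sec:lb}. Section~\ref{sec:conc} concludes.

\section{PRELIMINARIES}\label{sec:pre}

\paragraph{MDPs:}
An MDP $M=(S,A,g,P,R)$ has finite sets $S$ of states and $A$ of actions, with a nonempty set $g(s)\subseteq A$ available at each state $s$. Playing $a\in g(s)$ leads to $s'$ with probability $P(s,s',a)$ and then pays $R(s,s',a)\ge0$. The largest reward is $R_{\max}$. A policy chooses actions as a function of the history. We write $U(s,\pi,t)$ for the expected average reward of policy $\pi$ over $t$ steps from $s$, and put $U(\pi)=\min_s\lim_{t\to\infty}U(s,\pi,t)$ when the limits exist. By backward induction, the greatest expected total reward obtainable in $h$ steps from $s$ is $V_h(s)$, where $V_0=0$ and
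\begin{equation}\label{eq:bellman}
V_h(s)=\max_{a\in g(s)}\sum_{s'}P(s,s',a)\bigl(R(s,s',a)+V_{h-1}(s')\bigr).
\end{equation}
Clearly $0\le V_h(s)\le hR_{\max}$.

\paragraph{The mixing time:}
A policy $\pi$ has \emph{$\epsilon$-return mixing time} at most $T$ if $U(s,\pi,t)\ge U(\pi)-\epsilon$ for all $s$ and all $t\ge T$ \cite{KS02}. The benchmark $\Opt(M,\epsilon,T)$ is the supremum of $U(\pi)$ over such policies; whenever we use it, we assume that there is one. Since $V_n(s)\ge nU(s,\pi,n)$,
\begin{equation}\label{eq:mix}
V_n(s)\ge n\bigl(\Opt(M,\epsilon,T)-\epsilon\bigr)\qquad\text{for all $s\in S$ and $n\ge T$.}
\end{equation}

\paragraph{Hoeffding's inequality:}
If $Y$ is a sum of at most $m$ independent random variables, each with mean 0 and confined to an interval of length $b$, then $\Pr(Y<-x)\le\exp(-2x^2/(mb^2))$ for all $x>0$ \cite{Hoeffding63}.

\section{MDPS WITH UNAWARENESS}\label{sec:model}

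\begin{definition}[HRS]
An MDPU consists of an MDP $M$ together with the following.
\begin{itemize}
\item A set $S_0\subseteq S$ of states, and sets $g_0(s)\subseteq g(s)$ of actions for $s\in S_0$, of which the DM is aware at the start. She becomes aware of other states by reaching them. An action in $g(s)$ of which she is unaware at $s$ is \emph{hidden} there, and she cannot play it there.
\item An \emph{explore} action $a_0\notin A$, which she can always play and which leaves the state unchanged. A play of $a_0$ at $s$ either succeeds, revealing an action hidden at $s$, or fails. It pays $R^+(s)$ or $R^-(s)$, respectively, where $0\le R^-(s)\le R^+(s)$.
\item A function $D(j,i)$, nondecreasing in $j$. This is the probability of success at a state with $j$ hidden actions, after $i-1$ failures there since the last success there (or since the start).
\end{itemize}
\end{definition}

The model does not say which hidden action a success reveals, and our theorems hold however this is decided. As in HRS, if the DM knows $R_{\max}$ then $R^+(s)<R_{\max}$ is assumed for all $s$.

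It is convenient to draw the outcomes of exploration in advance. For $s\in S$ and $1\le j\le|A|$, let $W(s,j)\in\{1,2,\dots,\infty\}$ be the number of plays of $a_0$ at $s$ needed for a success when $j$ actions are hidden there. These \emph{waiting times} are independent of each other and of the randomness in the transitions, and
\begin{equation}\label{eq:wait}
\Pr\bigl(W(s,j)>t\bigr)=\prod_{i=1}^t\bigl(1-D(j,i)\bigr)\le e^{-\Psi(t)}.
\end{equation}
Let $U(s,\pi,t\mid W)$ be the expected average reward given all the waiting times.

\begin{definition}\label{def:learn}
Given $\epsilon>0$, $\delta\in(0,1)$, $T$, and $s_0\in S_0$, a policy $\pi$ is \emph{near-optimal from time $t_0$} if, with probability at least $1-\delta$,
\[
U(s_0,\pi,t\mid W)\ge\Opt(M,\epsilon,T)-2\epsilon\qquad\text{for all }t\ge t_0.
\]
The DM \emph{can learn to play near-optimally} if, for all $\epsilon,\delta,T,s_0$, she has a policy that is near-optimal from some time $t_0$ in each MDPU compatible with her knowledge. She can do so \emph{in polynomial} (resp., \emph{exponential}) \emph{time} if $t_0$ can be taken polynomial (resp., exponential in a polynomial) in $|S|$, $|A|$, $T$, $R_{\max}$, $1/\epsilon$, and $1/\delta$.
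\end{definition}

This is the guarantee of \cite[Theorem 5.3]{HRS10}, with the roles of the probability and the expectation made explicit.\footnote{HRS have $2\epsilon$ in their theorem and $\epsilon$ in their definition. Whether learning is possible does not depend on the choice: take a policy $\sigma$ with $U(\sigma)\ge\Opt(M,\epsilon,T)-\epsilon/3$, and apply Theorem~\ref{thm:main} with $\epsilon/3$ and the $(\epsilon/3)$-return mixing time of $\sigma$.} So that the positive result does not hinge on how the two are divided, we also prove it with no expectation at all. All steps count towards the average, including those spent learning, and the state is never reset.

When $\Psi$ is unbounded, define
\[
K(N,\delta)=\min\{t:\Psi(t)\ge\ln(4N/\delta)\}.
\]
This is the quantity $K_0$ of HRS, who take $N$ to be a bound on $|S|$. We take $N=|S||A|$.

\section{IMPOSSIBILITY RESULTS AND LOWER BOUNDS}\label{sec:lb}

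We include the negative results so that the whole characterization is proved here. The idea, which is that of HRS, is to hide one indispensable action. It works even against a well-informed DM.

\begin{definition}[HRS]
The DM is \emph{quite knowledgeable} if, besides $S_0$, $g_0$, $D$, $R^+$, and $R^-$, she knows that $S=S_0$, and knows $|A|$, $R_{\max}$, and the MDP $M_0$ obtained by allowing only the actions $g_0(s)$ at each state $s$.
\end{definition}

Let $A_0=\bigcup_sg_0(s)$. For the next two results, fix the knowledge of a quite knowledgeable DM, and suppose that $k=|A|-|A_0|>0$ and that $\sup_\pi U(\pi)<R_{\max}$ in $M_0$. Put $j=1$ if $|S|\ge2$, and $j=k$ if $|S|=1$.

\begin{lemma}\label{lem:hard}
There are a compatible MDP $M$, a state $s_1$, and $d>0$ such that $\Opt(M,\epsilon,T)=R_{\max}$ whenever $T\ge R_{\max}/\epsilon$, and, for every policy $\pi$ and every $t\ge|S|$,
\[
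W(s_1,j)>t\quad\text{implies}\quad U(s_1,\pi,t\mid W)\le R_{\max}-d.
\]
\end{lemma}

\begin{proof}
Let $Z_h$ be the set of states from which some policy in $M_0$ earns $R_{\max}$ at each of the first $h$ steps with probability 1. These sets decrease, and $Z_h$ determines $Z_{h+1}$, so they are constant from $h=|S|$ on. Thus $R_{\max}$ can be earned forever from $Z=Z_{|S|}$. If $Z$ were reachable in $M_0$ from every state, then following shortest paths would reach it with probability 1, giving a policy with $U(\pi)=R_{\max}$. So there is a state $s_1$ such that the set $C$ of states reachable from $s_1$ in $M_0$, including $s_1$, is disjoint from $Z$.

Form $M$ by adding hidden actions $b_1,\dots,b_k$, all leading to $s_1$. Make $b_1,\dots,b_j$ available at $s_1$, and all $k$ available elsewhere. The new actions pay 0, except that $b_1$ pays $R_{\max}$ at $s_1$. Always playing $b_1$ earns $R_{\max}$ from the second step on, which proves the first claim.

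If $W(s_1,j)>t$, then for $t$ steps the DM cannot play $b_1$ at $s_1$. Grant her all the other moves, and let $a_0$ always pay $R^+$. This defines an MDP on $C$ in which every move not in $M_0$ pays less than $R_{\max}$. Since $C\cap Z=\emptyset$, its optimal $|S|$-step total reward is less than $|S|R_{\max}$ at every state, say by at least $\beta>0$. The first $t$ steps contain at least $t/(2|S|)$ disjoint blocks of length $|S|$, so we can take $d=\beta/(2|S|)$.
\end{proof}

The following theorem gives Theorems 4.3 and 4.4 of HRS.

\begin{theorem}\label{thm:lb}
Let $M$, $s_1$, and $d$ be as in Lemma~\ref{lem:hard}, and let $\pi$ be any policy.
\begin{enumerate}
\item[(a)] If $D(j,i)<1$ for all $i$ and $\sum_iD(j,i)<\infty$, then there is $p>0$, independent of $\pi$, such that with probability at least $p$ we have $U(s_1,\pi,t\mid W)\le R_{\max}-d$ for all $t\ge|S|$. Hence $U(s_1,\pi,t)\le R_{\max}-pd$ for these $t$, and the DM cannot learn to play near-optimally.
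\item[(b)] Suppose that $D(j,i)\le c$ for all $i$, where $0<c<1$, and that $\sum_{i\le t}D(j,i)\le f(t)$ for a strictly increasing $f$ whose range includes $(0,\infty)$. If $0<\delta<1$ and
\[
|S|\le t<f^{-1}\bigl(c\ln\delta/\ln(1-c)\bigr),
\]
then $U(s_1,\pi,t\mid W)\le R_{\max}-d$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), the product $p=\prod_i(1-D(j,i))=\Pr(W(s_1,j)=\infty)$ is positive. In (b), concavity gives $\ln(1-x)\ge(x/c)\ln(1-c)$ for $0\le x\le c$, so
\begin{equation}\label{eq:tail}
\Pr\bigl(W(s_1,j)>t\bigr)\ge(1-c)^{\sum_{i\le t}D(j,i)/c}.
\end{equation}
The right side is at least $(1-c)^{f(t)/c}>\delta$. In both cases, apply Lemma~\ref{lem:hard}.
\end{proof}

The proof of (b) also covers an algorithm that halts at any time below the stated bound and outputs a policy over the actions it has found. With probability greater than $\delta$, that policy lacks $b_1$ at $s_1$, and so falls short by at least $d$ in the long run.

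Two examples now show why the time bound printed in \cite[Theorem 5.3]{HRS10} has to be adjusted. In both, $R^+=R^-=0$.

\begin{example}\label{ex:reward}
Take one state and one action, which is hidden and pays $R_{\max}$, and let $D(1,i)=1$ for all $i$. The first step earns nothing, so no policy is near-optimal before time $R_{\max}/(2\epsilon)$. Thus the time bound must involve $R_{\max}$.
\end{example}

\begin{example}\label{ex:pairs}
Arrange $k$ states in a cycle, and take $k$ actions, all hidden at every state. At each state, the action revealed last pays 1 and moves one place along the cycle; the others pay 0 and stay put. Then $\Opt(M,\epsilon,1)=R_{\max}=1$. Let $D(j,i)=1/((i+2)\ln(i+2))$ for all $j\ge1$. Then $\Psi(t)=\ln\ln(t+2)+O(1)$ and, since $\sum_iD(j,i)^2<\infty$, each waiting time exceeds $t$ with probability $\Theta(1/\ln(t+2))$.

Let $t=\lfloor\exp(k^{3/2})\rfloor$. The probability that all $k^2$ waiting times are at most $t$ is $(1-\Theta(k^{-3/2}))^{k^2}$, which tends to 0. If one of them exceeds $t$, the DM does not complete a lap in $t$ steps, and earns less than $k$ in total. So for $\epsilon=\delta=1/4$ and large $k$, no policy is near-optimal from time $t$. Yet $K(N,\delta)=\exp(O(k))$ for every $N=O(k)$. Thus no polynomial in $k$ and $K(N,\delta)$ suffices if $N=|S|$, or even if $N=|S|+|A|+T+R_{\max}$.
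\end{example}

\section{LEARNING TO PLAY NEAR-OPTIMALLY}\label{sec:learn}

The learner, which we call \WIN, works in phases $n=1,2,\dots$. Phase $n$ consists of $n^{12}$ episodes of $n$ steps, each episode starting wherever the previous one ended. During the phase the DM keeps a list of numbers $L(h,s,a)$ for each $h\in\{1,\dots,n\}$, $s\in S$, and $a\in A\cup\{a_0\}$. The \emph{score} of a list is the mean of its last $m=n^7$ entries. It serves as her prediction of the reward still to come in the episode if she plays $a$ at $s$ with $h$ steps left.

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\WIN:\\
\>\textbf{for} $n=1,2,\dots$\\
\>\>Reset every list to $m=n^7$ copies of $2n^2$\\
\>\>\textbf{repeat} $n^{12}$ times\\
\>\>\>\textbf{for} $h=n,n-1,\dots,1$\\
\>\>\>\>$x_h:=$ the current state\\
\>\>\>\>$u_h:=$ an action that the DM is aware of at $x_h$ (possibly $a_0$),\\
\>\>\>\>\qquad chosen to maximize the score of $L(h,x_h,u_h)$\\
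\>\>\>\>$q_h:=$ that score\\
\>\>\>\>Play $u_h$, and let $r_h$ be the reward (taken to be 0 if $u_h=a_0$)\\
\>\>\>With $q_0:=0$, append $r_h+q_{h-1}$ to $L(h,x_h,u_h)$ for $h=1,\dots,n$.
\end{tabbing}

Ties are broken by any fixed rule. A list need not be created until it is first consulted, so the algorithm needs no knowledge of $S$ or $A$. With running sums, and the initial entries left implicit, it uses $O(|A|)$ arithmetic operations per step on average. We count only the rewards $r_h$, which can only understate what the DM receives. Note that all list entries are nonnegative.

Suppose that $\Psi$ is unbounded. For the analysis, fix an MDPU, $\epsilon>0$, $\delta\in(0,1)$, and $T$, and put
\[
K=K(|S||A|,\delta),\qquad
n_0=\Bigl\lceil\max\bigl\{60,\ |S|,\ |A|+1,\ T,\ R_{\max},\ (2|A|K)^{1/7}\bigr\}\Bigr\rceil.
\]
Let $X_n$ be the total reward in phase $n$. The first lemma says that the DM earns what she predicts. It involves no probability.

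\begin{lemma}\label{lem:earn}
If $n\ge n_0$, then $X_n\ge\sum q_n-2n^{12}$, where the sum is over the episodes of phase $n$.
\end{lemma}

\begin{proof}
Each time a list is chosen, it gains an entry before it is chosen again. So each entry contributes to at most $m$ of the chosen scores $q_h$, with weight $1/m$ each time. The sum of all the chosen scores is therefore at most the sum of all the entries at the end of the phase. There are at most $n^3$ lists, so the initial entries add up to at most $n^3\cdot n^7\cdot2n^2=2n^{12}$. Thus
\[
\sum_{\text{episodes}}\ \sum_{h=1}^nq_h\ \le\ 2n^{12}+\sum_{\text{episodes}}\ \sum_{h=1}^n(r_h+q_{h-1}).
\]
Cancel $q_1,\dots,q_{n-1}$ in each episode.
\end{proof}

The second lemma says that her predictions are high, whether or not she has found the right actions.

\begin{lemma}\label{lem:high}
Fix waiting times that are all at most $K$, and let $n\ge n_0$. With probability at least $1-e^{-n}$, every episode of phase $n$ satisfies
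\begin{equation}\label{eq:high}
q_h\ge V_h(x_h)-h/n\qquad(0\le h\le n),
\end{equation}
where $x_0$ is the state in which the episode ends.
\end{lemma}

\begin{proof}
For each pair $(h,s)$ with $1\le h\le n$, choose an action $a^*=a^*(h,s)$ attaining the maximum in~\eqref{eq:bellman}. Draw independent states $y_1,y_2,\dots$ from $P(s,\cdot,a^*)$ in advance, and use $y_i$ as the next state the $i$th time in this phase that $a^*$ is played at $s$ with $h$ steps left. This does not change the distribution of the run. Put
\[
\xi_i=R(s,y_i,a^*)+V_{h-1}(y_i)-V_h(s)\quad\text{for }i\ge1,\qquad \xi_i=0\quad\text{for }i\le0.
\]
The $\xi_i$ are independent, have mean 0, and lie in an interval of length $hR_{\max}\le n^2$. By Hoeffding's inequality, for each $i$ the bound
\begin{equation}\label{eq:window}
\frac{\xi_{i-m+1}+\dots+\xi_i}{m}\ge-\frac1n
\end{equation}
fails with probability at most $\exp(-2m/n^6)=e^{-2n}$, and for $i=0$ it cannot fail. Since $n^{14}\le e^n$ for $n\ge60$, with probability at least $1-e^{-n}$ it holds for all of the at most $n^2$ pairs $(h,s)$ and all $0\le i\le n^{12}$. Assume that it does.

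We prove~\eqref{eq:high} by induction on $h$, for all episodes at once. For $h=0$, both sides are 0. Let $h\ge1$, consider any episode, and put $s=x_h$ and $a^*=a^*(h,s)$. It suffices to find one action that the DM is aware of at $s$ whose score is at least $V_h(s)-h/n$.

\emph{Suppose that she is aware of $a^*$ at $s$.} Number the entries of $L(h,s,a^*)$ so that the initial ones are $1-m,\dots,0$. We claim that entry $i$ is at least
\[
V_h(s)+\xi_i-(h-1)/n.
\]
For $i\le0$ this holds because $2n^2\ge V_h(s)$. For $i\ge1$, the entry is $R(s,y_i,a^*)+q_{h-1}$ for an episode in which $x_{h-1}=y_i$, so the claim follows from the induction hypothesis. Averaging the last $m$ entries and using~\eqref{eq:window} gives a score of at least $V_h(s)-h/n$.

\emph{Suppose that $a^*$ is still hidden at $s$.} Then she has so far played $a_0$ at $s$ fewer than $\sum_jW(s,j)\le|A|K\le m/2$ times. So at least half of the last $m$ entries of $L(h,s,a_0)$ are initial entries, and its score is at least $n^2\ge V_h(s)$.
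\end{proof}

We can now prove the main theorem. Let $\bar R=\max\{1,R_{\max}\}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, if $\sum_iD(1,i)=\infty$, the following hold for every MDPU, every start state, and all $\epsilon$, $\delta$, and $T$.
\begin{enumerate}
\item[(a)] \WIN\ is near-optimal from time
\[
t_0=C\bigl(\bar Rn_0^{14}/\epsilon+(\bar R/\epsilon)^{14}\bigr),
\]
which is polynomial in $|S|$, $|A|$, $T$, $R_{\max}$, $1/\epsilon$, and $K$.
\item[(b)] If $n_0$ is replaced by $\max\{n_0,\lceil\ln(4/\delta)\rceil\}$, then with probability at least $1-\delta$ the average reward actually received in the first $t$ steps is at least $\Opt(M,\epsilon,T)-2\epsilon$ for all $t\ge t_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho=\Opt(M,\epsilon,T)-\epsilon$. We have $\rho\le R_{\max}$, and we may assume that $\rho>0$. By~\eqref{eq:wait}, the probability that some waiting time exceeds $K$ is at most $|S||A|e^{-\Psi(K)}\le\delta/4$. Fix waiting times that are all at most $K$.

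Let $n\ge n_0$. By Lemma~\ref{lem:high} and~\eqref{eq:mix}, with probability at least $1-e^{-n}$ we have $q_n\ge n\rho-1$ in all $n^{12}$ episodes of phase $n$. Lemma~\ref{lem:earn} then gives
\begin{equation}\label{eq:phase}
X_n\ge\rho n^{13}-3n^{12}.
\end{equation}
For (a), since $X_n\ge0$ always and $\rho ne^{-n}\le n^2e^{-n}\le1$, it follows that $E[X_n\mid W]\ge\rho n^{13}-4n^{12}$. For (b), the probability that~\eqref{eq:phase} fails for some $n\ge n_0$ is at most $2e^{-n_0}\le\delta/2$. So in each case, outside an event of total probability less than $\delta$, every phase $n\ge n_0$ yields an expected (resp., actual) reward of at least $\rho n^{13}-4n^{12}$ in its $n^{13}$ steps.

Suppose that step $t$ lies in phase $\ell$. All but at most $n_0^{14}+\ell^{13}$ of the first $t$ steps lie in phases $n$ with $n_0\le n<\ell$. The expected (resp., actual) total reward by time $t$ is therefore at least
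\[
\rho\,(t-n_0^{14}-\ell^{13})-4\ell^{13}\ \ge\ \rho t-\bar Rn_0^{14}-5\bar R\ell^{13}.
\]
Finally, $t\ge\sum_{n<\ell}n^{13}\ge(\ell-1)^{14}/14$, so $\ell\le3t^{1/14}$. The average reward is thus at least
\[
\rho-\bar Rn_0^{14}/t-5\cdot3^{13}\,\bar R\,t^{-1/14}.
\]
For a suitable $C$, each subtracted term is at most $\epsilon/2$ once $t\ge t_0$.
\end{proof}

If $\Psi\ge f$ for a function $f$ as in Theorem~\ref{thm:lb}(b), then $K\le\lceil f^{-1}(\ln(4|S||A|/\delta))\rceil$. So the upper and lower bounds are both governed by $f^{-1}$ at a logarithmic argument. Together they give the characterization.

\begin{corollary}
Consider the class of all MDPUs with a given discovery function $D$.
\begin{enumerate}
\item[(a)] If $\Psi$ is unbounded, the DM can learn to play near-optimally. The converse holds if $D(1,i)<1$ for all $i$.
\item[(b)] If there are $m_1>0$ and $m_2$ such that $\Psi(t)\ge m_1\ln t+m_2$ for all $t\ge1$, she can do so in polynomial time. The converse holds if $\sup_iD(1,i)<1$.
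\item[(c)] If there are $m_1>0$ and $m_2$ such that $\Psi(t)\ge m_1\ln(\ln t+1)+m_2$ for all $t\ge1$, she can do so in exponential time.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:main} and~\ref{thm:lb}(a). Let $z=e^{-m_2/m_1}(4|S||A|/\delta)^{1/m_1}$. The hypothesis of (b) gives $K\le\lceil z\rceil$, and that of (c) gives $K\le\lceil e^z\rceil$, so Theorem~\ref{thm:main} gives both time bounds.

For the converse in (b), choose $c\in(0,1)$ with $D(1,i)\le c$ for all $i$. Fix an instance of Lemma~\ref{lem:hard} with $j=1$, and fix $\epsilon<d/2$ and $T\ge R_{\max}/\epsilon$. Learning in polynomial time gives constants $B,b\ge1$ such that, for each $\delta$, some policy started at $s_1$ is near-optimal from time $B\delta^{-b}$. Given $t>\max\{B,|S|\}$, take $\delta=(B/t)^{1/b}$. By~\eqref{eq:tail} and Lemma~\ref{lem:hard},
\[
(1-c)^{\Psi(t)/c}\le\Pr\bigl(W(s_1,1)>t\bigr)\le(B/t)^{1/b}.
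\]
Taking logarithms gives $\Psi(t)\ge m_1\ln t+m_2$ with $m_1>0$. Decreasing $m_2$ covers the finitely many remaining values of $t$.
\end{proof}

\section{CONCLUSION}\label{sec:conc}

We have reproved the HRS characterization of learning in MDPUs without estimating a model and without a separate rule for when to search for new actions. A DM who acts greedily on a moving average earns what she predicts, and the initial score of \emph{explore} stands in for any action that she has yet to find. Unawareness enters the analysis of the learner only through the tail bound~\eqref{eq:wait} and the last paragraph of the proof of Lemma~\ref{lem:high}.

We tied every parameter to the phase number to keep the proof short, and the resulting polynomial is far too large for practical use. It would be interesting to know whether an equally direct treatment of \emph{explore} is compatible with the much sharper rates known for ordinary MDPs \cite{JABJ18,ZZJ20}.

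\end{document}
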